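\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\Large Steiner and kinematic formulas for the entropy\\[3pt] of log-concave distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The volume of a parallel set of a convex body is a polynomial in the radius, and its coefficients are the mean volumes of the projections of the body. We show that entropy obeys the same law approximately. If $X$ is a log-concave random vector in $\R^n$ and $Z$ is an independent standard Gaussian vector, then $e^{2h(X+\sqrt tZ)}$ agrees with a polynomial in $t$, whose coefficients are given by the mean entropies of the projections of $X$, up to a factor $(n+1)^C$. Here $C$ is universal, and a polynomial factor cannot be avoided. We also prove the additive kinematic formula for the mean of $e^{2h(X+OY)}$ over orthogonal matrices $O$, for independent log-concave $X$ and $Y$, up to a factor $\exp(C\sqrt n\log^{3/2}(n+1))$. As an application, the replica formula for the mutual information in linear regression with $m$ Gaussian measurements holds for every log-concave prior on $\R^n$, with error $O(\log(m+n))$.
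\end{abstract}

\section{Introduction}

Many inequalities for volume have counterparts for entropy, in which sets become random vectors, Minkowski sums become independent sums, and the ball becomes the Gaussian distribution \cite{DCT}. The theory of intrinsic volumes, however, rests on identities. Let $\omega_m$ be the volume of the unit ball in $\R^m$. For a convex body $\mathcal K\subset\R^n$, put
$$w_m(\mathcal K):=\frac1{\omega_m}\int|\mathcal K_E|\,dE,$$
where $\mathcal K_E$ is the orthogonal projection onto $E$ and $dE$ is the uniform distribution on $m$-dimensional subspaces. Up to normalization, $w_m$ is the $m$th intrinsic volume.

\begin{theorem}[Steiner--Kubota formula and additive kinematic formula \cite{Sch}]
Let $\mathcal K,\mathcal L\subset\R^n$ be convex bodies, $\mathcal B$ the unit ball, $t\ge0$, and $dO$ the Haar probability measure on the orthogonal group. Then
\begin{align}
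w_n(\mathcal K+t\mathcal B)&=\sum_{m=0}^n\binom nm w_m(\mathcal K)\,t^{n-m},\label{eq:steiner}\\
\int w_n(\mathcal K+O\mathcal L)\,dO&=\sum_{m=0}^n\binom nm w_m(\mathcal K)\,w_{n-m}(\mathcal L).\label{eq:kin}
\end{align}
\end{theorem}

Jog and Anantharam \cite{JA} asked what should replace intrinsic volumes for a log-concave distribution. They noted that entropy is not polynomial along the heat flow, so that the analogy seems to stop at \eqref{eq:steiner}. They therefore passed to typical sets, and proved that the intrinsic volumes of the typical sets of a real log-concave variable have a continuous exponential growth profile. Such profiles have since been computed for $\ell_p$-balls and Orlicz balls \cite{KMP,Sad}. This construction is asymptotic, and it concerns Minkowski sums of typical sets rather than sums of independent vectors.

In this paper we show that both \eqref{eq:steiner} and \eqref{eq:kin} do hold for Shannon entropy, with subexponential error factors, for arbitrary log-concave vectors in any dimension. The coefficients are obtained by lifting the definition of $w_m$ directly.

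\begin{definition}
A random vector is \emph{log-concave} if it has a density $e^{-V}$ with $V$ convex. For a $d$-dimensional random vector $X$ with a density and finite second moment, let
$$N(X):=(2\pi e)^{-d}e^{2h(X)},$$
with $N(X):=1$ when $d=0$. This is the $d$th power of the usual entropy power. For $X$ in $\R^n$ and $0\le m\le n$, with $E$ ranging over $m$-dimensional subspaces, let
$$h_m(X):=\int h(X_E)\,dE,\qquad N_m(X):=(2\pi e)^{-m}e^{2h_m(X)},\qquad \bar N_m(X):=\int N(X_E)\,dE .$$
We call $N_m(X)$ the $m$th \emph{entropic intrinsic volume} of $X$. We write $X^t:=X+\sqrt tZ$, where $Z$ is an independent standard Gaussian vector.
\end{definition}

Jensen's inequality gives $N_m\le\bar N_m$. The two basic inequalities for intrinsic volumes lift at once from classical results:
\begin{enumerate}
\item \textbf{Alexandrov--Fenchel inequality:} $N_m^2\ge N_{m-1}N_{m+1}$. This is Han's argument \cite{Han,DCT}. If $x_1,\dots,x_n$ are the coordinates of $X$ in a random orthonormal basis, then $h_m-h_{m-1}$ is the mean of $h(x_m\mid x_1,\dots,x_{m-1})$, which decreases in $m$.
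\item \textbf{Complete Brunn--Minkowski inequality:} $N_m(X+Y)^{1/m}\ge N_m(X)^{1/m}+N_m(Y)^{1/m}$ for independent $X,Y$. Apply the entropy power inequality in each $E$, and use the superadditivity of geometric means.
\end{enumerate}
The identities are a different matter, as the next two examples show.

\begin{example}
If $X$ is Gaussian with covariance $\Sigma$, then $N(X)=\det\Sigma$, and $\binom nm\bar N_m(X)$ is the $m$th elementary symmetric function of the eigenvalues of $\Sigma$. With $\bar N_m$ in place of $w_m$, formula \eqref{eq:steiner} becomes the expansion of $\det(\Sigma+tI)$, and \eqref{eq:kin} becomes the finite free convolution formula of Marcus, Spielman and Srivastava \cite{MSS}.
\end{example}

\begin{example}
Let $n=1$, and let $X$ be uniform on $M$ very short and very distant intervals of equal length. Then $N(X)+t\approx t$, whereas $N(X^t)\approx M^2t$. As in geometry, some convexity assumption is needed.
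\end{example}

Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be independent log-concave random vectors in $\R^n$.
\begin{enumerate}
\item[(A)] For all $t>0$,
$$N(X+\sqrt tZ)\ \ge\ \sum_{m=0}^n\binom nm\bar N_m(X)\,t^{n-m}\ \ge\ \sum_{m=0}^n\binom nm N_m(X)\,t^{n-m}.$$
This part holds for every $X$ with a density and finite second moment.
\item[(B)] For all $t>0$,
\begin{equation}\label{eq:B1}
N(X+\sqrt tZ)\ \le\ (n+1)^C\sum_{m=0}^n\binom nm N_m(X)\,t^{n-m}.
\end{equation}
Moreover, for each $0\le m\le n$,
\begin{equation}\label{eq:B2}
\binom nm\bar N_m(X)\ \le\ \inf_{t>0}\frac{N(X+\sqrt tZ)}{t^{n-m}}\ \le\ (n-m+2)^C\binom nm N_m(X).
\end{equation}
\item[(C)] We have
$$\left|\log\int N(X+OY)\,dO-\log\sum_{m=0}^n\binom nm N_m(X)N_{n-m}(Y)\right|\le C\sqrt n\,\log^{3/2}(n+1).$$
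\end{enumerate}
\end{theorem}

\begin{remark}
No symmetry, independence of coordinates, or bound on the covariance is assumed. For comparison, estimates in the style of the reverse entropy power inequality \cite{BM} determine $N$ of a sum up to a factor $C^n$. The factor in \eqref{eq:B1} cannot be replaced by $o(n)$ (Appendix \ref{app:sharp}), so the error $O(\log n)$ in entropy has the optimal order. Inequality \eqref{eq:B2} also gives $\bar N_m\le(n-m+2)^CN_m$. Hence the entropy of a random $m$-dimensional marginal of $X$ deviates from its mean by only $O(\log(n-m+2))$ on average.
\end{remark}

Inequality \eqref{eq:B2} says that the behavior of $X$ in white noise determines its behavior under random linear measurements. Let $I_X(s):=I(X;\sqrt sX+Z)$.

\begin{corollary}[Proof in Appendix \ref{app:reg}]\label{cor:reg}
Let $X$ be log-concave in $\R^n$, let $G$ be an $m\times n$ matrix of independent standard Gaussian variables, and let $Z'$ be standard Gaussian in $\R^m$, all three independent. Then
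$$\left|I(X;GX+Z'\mid G)-\min_{0<\eta\le1}\Big\{I_X(m\eta)+\frac m2(\eta-1-\log\eta)\Big\}\right|\le C\log(m+n).$$
\end{corollary}

This is the replica formula of Tanaka \cite{Tan} and Guo and Verd\'u \cite{GV}. For i.i.d.\ coordinates and $m$ proportional to $n$, it was proved with error $o(n)$ by Reeves and Pfister \cite{RP} and Barbier et al.\ \cite{BDMK}, under conditions on the fixed point equation, and then without those conditions in \cite{BKMMZ}. These results allow priors that are not log-concave, so Corollary \ref{cor:reg} does not contain them. Reeves \cite{Ree} proposed formulas of this type for dependent coordinates. We know of no earlier proof for general log-concave priors, even with error $o(n)$.

The proofs rest on one estimate: for a log-concave vector that contains Gaussian noise, the Cram\'er--Rao inequality is nearly an equality along a random line (Theorem \ref{thm:line}). Several ingredients have precedents. The Brascamp--Lieb inequality has been used to prove concentration for log-concave Gibbs measures \cite{BPS}, and related variance bounds give concentration of intrinsic volumes \cite{LMNPT,LT}. Lemma \ref{lem:fixed} uses the covariogram argument behind Zhang's inequality \cite{ABG}. Part (A) is a short consequence of Stam's inequality, close in spirit to the entropic Bergstr\"om inequalities of \cite{FGR}. The substance of the theorem lies in (B) and (C).

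Section \ref{sec:lines} proves the estimate on random lines. Sections \ref{sec:A}, \ref{sec:B} and \ref{sec:C} prove the three parts of Theorem \ref{thm:main}, and Section \ref{sec:end} lists open problems. Proofs of auxiliary lemmas are in the appendices.

\section{Conditional distributions on lines}\label{sec:lines}

\subsection{Gaussian smoothing}

Call $W$ \emph{smooth} if it has the law of $X^t$ for some log-concave $X$ and some $t>0$. This class is closed under independent products and surjective linear maps. Write $e^{-V}$ for the density of $W=X^t$, and $H:=\nabla^2V$. Functions such as $\nabla V$ and $H$ are evaluated at $W$ inside expectations. Pr\'ekopa's theorem and the identity $H=I/t-\Cov(X\mid W)/t^2$ give
\begin{equation}\label{eq:hess}
0\preceq H\preceq I/t .
\end{equation}
Thus $\nabla V$ grows at most linearly while $e^{-V}$ decays exponentially, which justifies the integrations by parts below. Put
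$$J(W):=\E|\nabla V|^2=\E\tr H,\qquad \Lambda(W):=\E|\nabla V| .$$
Neither quantity increases when independent noise is added. We use the standard identities \cite{Stam,Vil}
\begin{equation}\label{eq:db}
\frac d{dt}\log N(X^t)=J(X^t),\qquad \frac d{dt}J(X^t)=-\E\|H\|_{\rm HS}^2 .
\end{equation}
We also use the Brascamp--Lieb inequality \cite{BL} in the following form: for a Lipschitz function $F$ and a vector field $\zeta$,
\begin{equation}\label{eq:BL}
\nabla F=H\zeta\quad\Longrightarrow\quad \Var F(W)\le\E\ip{H\zeta}{\zeta}.
\end{equation}
If $H$ is singular, this follows by adding $\epsilon|x|^2$ to $V$ and letting $\epsilon\to0$.

For log-concave $X$, the entropy $h(X_E^\epsilon)$ decreases to $h(X_E)$ as $\epsilon\downarrow0$, by lower semicontinuity of relative entropy. By monotone convergence, it therefore suffices to prove (B) and (C) for smooth $X$ and $Y$.

Define
$$K_X(t):=tJ(X^t)=\frac{d\log N(X^t)}{d\log t}.$$
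Informally, this counts the directions in which $X$ is thinner than the noise.

\begin{lemma}\label{lem:K}
Let $X$ be smooth in $\R^n$.
\begin{enumerate}
\item[(i)] $K_X$ is continuous and nondecreasing, with limits $0$ at $t=0$ and $n$ at $t=\infty$.
\item[(ii)] For each unit vector $u$, we have $K_X-1\le K_{X_{u^\perp}}\le K_X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:hess}, $\|H\|_{\rm HS}^2\le\tr H/t$, so \eqref{eq:db} gives $K_X'\ge0$. Also $K_X(t)\le\min(tJ(X),n)$, while $K_X(t)\ge t\tr(\Cov X+tI)^{-1}$ by the Cram\'er--Rao inequality.

(ii) Let $W=X^t$. The vector $\E[\nabla V\mid W_{u^\perp}]$ is the gradient of the potential of $W_{u^\perp}$. Applying \eqref{eq:BL} on lines parallel to $u$, with $0/0:=0$, we get
$$0\le J(W)-J(W_{u^\perp})=\sum_i\E\Var(\partial_iV\mid W_{u^\perp})\le\E\frac{|Hu|^2}{\ip{Hu}u}\le\frac1t .$$
The last step uses $H^2\preceq H/t$.
\end{proof}

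Part (i) says that $h(X^t)$ is convex in $\log t$; see \cite[Section 6]{Dar} for more general convexity results of this kind. Part (ii) plays the role of eigenvalue interlacing.

\subsection{A fixed direction}

Let $W$ be smooth in $\R^n$ and $g\neq0$. Write $W=W_{g^\perp}+Rg$, and let $\sigma^2:=\Var(R\mid W_{g^\perp})$, a random variable. Define
$$a(g):=|g|^2\,\frac{N(W_{g^\perp})}{N(W)}=2\pi e\,e^{-2h(R\mid W_{g^\perp})},$$
$$b(g):=\frac1{\E\sigma^2},\qquad j(g):=\E\ip{\nabla V}g^2=\E\ip{Hg}g,\qquad \tau(g):=\E|\ip{\nabla V}g| .$$
The functions $a,b,j$ are homogeneous of degree two, and $\tau$ is a seminorm. On each line, the entropy power is at most the variance, and by Stam's inequality \cite{Stam} it is at least the reciprocal of the Fisher information. Jensen's inequality then gives
\begin{equation}\label{eq:baj}
b(g)\le a(g)\le j(g).
\end{equation}
We write $\log_-x:=\max(0,-\log x)$.

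\begin{lemma}[Proof in Appendix \ref{app:fixed}]\label{lem:fixed}
Let $W$ be smooth in $\R^n$, with covariance $\Sigma$.
\begin{enumerate}
\item[(i)] $c\,\tau(g)^2\le b(g)\le a(g)\le C\tau(g)^2$, and $\E\sigma^4\le C\,b(g)^{-2}$.
\item[(ii)] If $u$ is a uniform unit vector, then $\E_u\log_-^2\big(n\,b(u)/\Lambda(W)^2\big)\le C$.
\item[(iii)] $\tau(g)^2\le Cn^2\ip{\Sigma^{-1}g}g$.
\end{enumerate}
\end{lemma}

\subsection{A random direction}

The next lemma shows that the trace of the Hessian is concentrated.

\begin{lemma}[Proof in Appendix \ref{app:conc}]\label{lem:conc}
Let $W$ be smooth with $H\preceq I$, and let $0\preceq\Gamma\preceq I$ be a fixed matrix. Put $S:=\ip{\Gamma\nabla V}{\nabla V}$, $T:=\tr\Gamma H$ and $K:=\E S=\E T$.
\begin{enumerate}
\item[(i)] $\E\sqrt S\ge cK^{3/2}/(1+K)$.
\item[(ii)] If $K\ge1/2$, then $\|T-K\|_4\le C\sqrt K$.
\end{enumerate}
\end{lemma}

We can now reverse \eqref{eq:baj} on average.

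\begin{theorem}\label{thm:line}
Let $W=X^t$, where $X$ is log-concave in $\R^n$ and $t>0$.
\begin{enumerate}
\item[(i)] Let $g$ be a uniform unit vector in a subspace of dimension at least $d$, or the sum of independent uniform unit vectors in two orthogonal subspaces, each of dimension at least $d$. Then
$$0\le\E_g\,[\,j(g)-a(g)\,]\le\frac C{td}.$$
\item[(ii)] If $u$ is a uniform unit vector in $\R^n$ and $K:=tJ(W)\ge1/2$, then
$$\E_u\log\big(t\,a(u)\big)\ge\log\frac Kn-\frac CK .$$
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, assume that $t=1$.

(i) Replace $g$ by $\sqrt d\,g$, so that $\Gamma:=\E gg^{\mathsf T}\preceq I$. With the notation of Lemma \ref{lem:conc}, $\E_g\,j(g)=K$. By \eqref{eq:baj}, it is enough to prove
\begin{equation}\label{eq:goal}
\E_g\,[\,j(g)-b(g)\,]\le C .
\end{equation}
This is trivial if $K<1/2$, so assume that $K\ge1/2$.

Let $Q:=\ip{Hg}g$ and $A:=\Gamma^{1/2}H\Gamma^{1/2}$, so that $0\preceq A\preceq I$. For fixed $H$,
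\begin{equation}\label{eq:chaos}
\E_g(Q-T)^4\le C\|A\|_{\rm HS}^4\le CT^2 .
\end{equation}
For a Gaussian vector $\tilde g$ with covariance $\Gamma$, the first inequality is the usual moment bound for quadratic forms. To pass to $g$, realize $\tilde g$ by multiplying each summand of $g$ by an independent radial variable $\varrho_i$, which has $\E\varrho_i^2=1$ and $\E\varrho_i\ge\sqrt{2/\pi}$. Then $Q=\E[\ip{H'\tilde g}{\tilde g}\mid g]$, where $H'$ is $H$ with its off-diagonal blocks, if any, divided by $\E\varrho_1\E\varrho_2$. Jensen's inequality gives \eqref{eq:chaos}. Together with Lemma \ref{lem:conc}(ii), this yields
\begin{equation}\label{eq:Q}
\E_g\E(Q-K)^4\le CK^2 .
\end{equation}

Now fix $g$ and write $b=b(g)$, $j=j(g)$. Put $\xi:=\ip{\nabla V}g$ and $\bar R:=R-\E[R\mid W_{g^\perp}]$. On each line parallel to $g$, the function $\xi-K\bar R$ has mean zero and derivative $Q-K$ with respect to $R$. Also $\E\xi\bar R=1$. A log-concave law on $\R$ with variance $\sigma^2$ satisfies $\Var\phi\le12\sigma^2\E(\phi')^2$ \cite{Bob}. By the Cauchy--Schwarz inequality and Lemma \ref{lem:fixed}(i),
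$$j-2K+\frac{K^2}b=\E(\xi-K\bar R)^2\le12\,\E\big[\sigma^2(Q-K)^2\big]\le\frac{\epsilon^2}b,$$
where $\epsilon=\epsilon(g):=C(\E(Q-K)^4)^{1/4}$ with $C\ge1$. Multiplying by $b$ gives
\begin{equation}\label{eq:bj}
b\,(j-b)+(b-K)^2\le\epsilon^2 .
\end{equation}
In particular $|b-K|\le\epsilon$. Since $j=\E Q$, we also have $|j-K|\le\epsilon$. If $\epsilon\le K/2$, then $b\ge K/2$ and \eqref{eq:bj} gives $j-b\le2\epsilon^2/K$. Otherwise $j-b\le2\epsilon\le4\epsilon^2/K$. By \eqref{eq:Q}, $\E_g\epsilon^4\le CK^2$, and \eqref{eq:goal} follows.

(ii) Take $g=\sqrt n\,u$, so that $\Gamma=I$, and put $x:=b(g)/K$. We have just shown that $\E x\ge1-C/K$ and $\E(x-1)^4\le C/K^2$. Lemma \ref{lem:conc}(i) gives $\Lambda(W)^2\ge cK$, so $\E\log_-^2x\le C$ by Lemma \ref{lem:fixed}(ii). For all $x>0$,
$$\log x\ge(x-1)-(x-1)^2-\mathbf 1_{\{x<1/2\}}\log_-x .$$
Since $\mathbb P(x<1/2)\le C/K^2$, the Cauchy--Schwarz inequality gives $\E\log x\ge-C/K$. Finally, $a(u)\ge b(u)=Kx/n$.
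\end{proof}

\section{Proof of the main theorem: Part A}\label{sec:A}

Fix an orthonormal basis. For $S\subseteq\{1,\dots,n\}$, let $X_S$ be the corresponding projection and $F_S(t):=N(X_S^t)$. The first identity in \eqref{eq:db} and the inequality $a\le j$ do not use log-concavity. Applying the latter in each coordinate direction gives
$$F_S'(t)=J(X_S^t)F_S(t)\ge\sum_{i\in S}F_{S\setminus\{i\}}(t).$$
Also $F_S(0+)\ge N(X_S)$. Induction on $|S|$ now yields
$$F_S(t)\ge\sum_{T\subseteq S}N(X_T)\,t^{|S|-|T|}.$$
Indeed, each proper subset $T$ lies in exactly $|S|-|T|$ of the sets $S\setminus\{i\}$, and this multiplicity cancels on integration. Take $S=\{1,\dots,n\}$ and average over the basis. \qed

\section{Proof of the main theorem: Part B}\label{sec:B}

Let $X$ be smooth in $\R^n$. For real $\kappa\in[0,n]$, define the Legendre transform
$$L_\kappa(X):=\inf_{t>0}\big[\log N(X^t)-\kappa\log t\big],$$
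which is concave in $\kappa$. For integers $0\le k\le n$, let $\pi_k:=\log\big[\binom nkN_{n-k}(X)\big]$, and define $\pi_\kappa$ for real $\kappa$ by linear interpolation. Part (A) gives $L_\kappa(X)\ge\pi_\kappa$, as well as the first inequality in \eqref{eq:B2}.

To bound $L_\kappa$ from above, we discard one random direction at a time, lowering $\kappa$ by one at each step.

\begin{lemma}\label{lem:step}
If $3/2\le\kappa<n$ and $u$ is a uniform unit vector, then
$$L_\kappa(X)\le\E_uL_{\kappa-1}(X_{u^\perp})+\log\frac n{\kappa-1}+\frac C{\kappa-1}.$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:K}(i), there is $t_0$ with $K_X(t_0)=\kappa-1$. For $t\le t_0$, Lemma \ref{lem:K} gives $K_{X_{u^\perp}}(t)\le\kappa-1$. So, for every $u$, the infimum defining $L_{\kappa-1}(X_{u^\perp})$ may be restricted to $t\ge t_0$. Write
$$\log N(X^t_{u^\perp})-(\kappa-1)\log t=\big[\log N(X^t)-\kappa\log t\big]+\chi_u(t),\qquad\chi_u(t):=\log\frac{tN(X^t_{u^\perp})}{N(X^t)}.$$
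By Lemma \ref{lem:K}(ii), $t\chi_u'(t)=1+K_{X_{u^\perp}}(t)-K_X(t)\ge0$. Hence
$$L_{\kappa-1}(X_{u^\perp})\ge L_\kappa(X)+\chi_u(t_0).$$
Since $t_0$ does not depend on $u$, Theorem \ref{thm:line}(ii) gives $\E_u\chi_u(t_0)\ge\log\frac{\kappa-1}n-\frac C{\kappa-1}$.
\end{proof}

\begin{lemma}\label{lem:base}
$L_{1/2}(X)\le\frac12\log\big[nN_n(X)N_{n-1}(X)\big]+C$.
\end{lemma}

\begin{proof}
Let $t_1:=\Lambda(X)^{-2}$. Lemma \ref{lem:conc}(i), applied to $X^t/\sqrt t$ with $\Gamma=I$, gives
$$\frac{c\,K_X(t)^{3/2}}{1+K_X(t)}\le\sqrt t\,\Lambda(X^t)\le\sqrt{t/t_1}.$$
Thus $K_X(t)\le C(t/t_1)^{1/3}$ for $t\le t_1$. Integrating against $dt/t$, we get $\log N(X^{t_1})\le\log N(X)+C$. On the other hand, by \eqref{eq:baj} and Lemma \ref{lem:fixed}(ii) for $W=X$,
$$\log\frac{nN_{n-1}(X)}{N(X)}=\E_u\log\big(n\,a(u)\big)\ge-\log t_1-C .$$
Take $t=t_1$ in the definition of $L_{1/2}$.
\end{proof}

Let $0\le k<n$ be an integer and $m=n-k$. Apply Lemma \ref{lem:step} $k$ times, and then Lemma \ref{lem:base} to the resulting random $m$-dimensional projection:
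$$L_{k+1/2}(X)\le\frac12\log\big[mN_m(X)N_{m-1}(X)\big]+C+\sum_{i=1}^k\Big(\log\frac{m+i}{i-1/2}+\frac C{i-1/2}\Big).$$
The sum is at most $\log\binom nk+C\log(k+2)$. Since $\binom n{k+1}=\frac m{k+1}\binom nk$, we obtain
$$L_{k+1/2}(X)\le\pi_{k+1/2}+C\log(k+2).$$
On $[k,k+1]$, the function $L_\kappa(X)-\pi_\kappa$ is concave and nonnegative, so it is at most twice its value at the midpoint. Therefore
\begin{equation}\label{eq:L}
L_\kappa(X)\le\pi_\kappa+C\log(\kappa+2),\qquad0\le\kappa\le n .
\end{equation}
For integer $\kappa$, this is the second inequality in \eqref{eq:B2}.

Finally, given $t$, take $\kappa=K_X(t)$. By convexity in $\log t$, the infimum defining $L_\kappa(X)$ is attained at $t$. So \eqref{eq:L} gives
$$\log N(X^t)=L_\kappa(X)+\kappa\log t\le\max_{k}\,(\pi_k+k\log t)+C\log(n+1),$$
which proves \eqref{eq:B1}. \qed

\section{Proof of the main theorem: Part C}\label{sec:C}

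Let $X$ and $Y$ be smooth. We replace the coordinates of $X+OY$, one at a time, by coordinates of $X$ or of $Y$. The resulting array nearly satisfies Pascal's rule.

\subsection{An approximate Pascal rule}

Let $(x_i)$ and $(y_i)$ be the coordinates of $X$ and $Y$ in two independent uniformly random orthonormal bases. Call a triple of nonnegative integers $(p,q,r)$ \emph{admissible} if $\max(p,q)+r\le n$. For such a triple, let
$$\Xi(p,q,r):=(x_1+y_1,\dots,x_r+y_r;\ x_{r+1},\dots,x_{r+p};\ y_{r+1},\dots,y_{r+q}).$$
Let $F(p,q,r)$ be the mean of $N(\Xi(p,q,r))$ over the bases, the entropy being computed with the bases fixed. Then
$$F(0,0,n)=\int N(X+OY)\,dO,\qquad F(p,q,0)=\bar N_p(X)\bar N_q(Y).$$
Let $F_t$ be the same array for $X^t$ and $Y^t$, with independent noises. Clearly $F\le F_t$.

\begin{lemma}\label{lem:pascal}
If $(p,q,r+1)$ is admissible, then
\begin{equation}\label{eq:pascal}
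\big|F_t(p,q,r+1)-F_t(p+1,q,r)-F_t(p,q+1,r)\big|\le\frac Ct\Big(\frac1{p+1}+\frac1{q+1}\Big)F_t(p+1,q+1,r).
\end{equation}
Moreover, for $F$ and likewise for $F_t$,
\begin{equation}\label{eq:crude}
F(p+1,q,r)+F(p,q+1,r)\le C\,F(p,q,r+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $W:=\Xi(p+1,q+1,r)$, formed from $X^t$ and $Y^t$. For fixed bases, $W$ is a log-concave vector plus Gaussian noise of covariance $tI$. Let $u$ and $v$ be independent uniform unit vectors in its second and third blocks.

The law of the bases is invariant under separate orthogonal transformations of these two blocks. Projecting out $u$ or $v$ removes one coordinate from the corresponding block. Projecting out $u-v$ merges one coordinate from each block into their sum divided by $\sqrt2$. Since $|u-v|^2=2$, averaging over $u$, $v$ and the bases gives
$$F_t(p,q,r+1)=\E[N(W)a(u-v)],$$
$$F_t(p,q+1,r)=\E[N(W)a(u)],\qquad F_t(p+1,q,r)=\E[N(W)a(v)].$$
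For fixed bases, $j$ is a quadratic form, so $\E\,j(u-v)=\E\,j(u)+\E\,j(v)$. Theorem \ref{thm:line}(i) now gives \eqref{eq:pascal}.

For \eqref{eq:crude}, use the same three identities, which also hold for $F$. Both $\tau(u)$ and $\tau(v)$ are at most $\frac12[\tau(u+v)+\tau(u-v)]$, and $u+v$ has the same law as $u-v$. The claim follows from Lemma \ref{lem:fixed}(i).
\end{proof}

By Han's inequality, the sequences
$$\frac{N_i(X)}{i\,N_{i-1}(X)}\quad\text{and}\quad\frac{N_i(Y)}{i\,N_{i-1}(Y)},\qquad1\le i\le n,$$
are decreasing. Merge them into one list $\nu_1\ge\dots\ge\nu_{2n}$. For $0\le s\le n$, put
$$\Pi_s:=\nu_1\cdots\nu_s=\max_{p+q=s}\frac{N_p(X)N_q(Y)}{p!\,q!},\qquad\phi_s:=\frac{F(0,0,s)}{s!\,\Pi_s}.$$
The sum in (C) lies between $n!\,\Pi_n$ and $(n+1)!\,\Pi_n$. From now on, fix
$$t:=\sqrt{n\log(n+1)} .$$
Since $\log(n+1)\le t$, it suffices to prove
\begin{equation}\label{eq:target}
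e^{-Ct\log(n+1)}\le\phi_n\le e^{Ct}.
\end{equation}
Multiplying both $X$ and $Y$ by $\lambda$ multiplies each $\nu_i$ by $\lambda^2$ and leaves each $\phi_s$ unchanged. We may therefore normalize any one of the $\nu_i$ to be $1$.

\subsection{The upper bound}

Let $\Omega:=\prod_i\max(\nu_i,1)$. Then $N_p(X)N_q(Y)\le\Omega\,p!\,q!$ for all $p,q$. Also $\Omega\ge\Pi_s$, with equality if $\nu_s=1$. Define
$$P(p,q,r):=\Omega\,p!\,q!\,\frac{(p+q+r+1)!}{(p+q+1)!},\qquad\rho:=F_t/P .$$
Direct calculation gives
$$\frac{P(p+1,q,r)}{P(p,q,r+1)}=\frac{p+1}{p+q+2},\qquad\Big(\frac1{p+1}+\frac1{q+1}\Big)\frac{P(p+1,q+1,r)}{P(p,q,r+1)}=\frac{p+q+r+3}{p+q+3}.$$
Hence, with $\gamma:=Cn/t$, inequality \eqref{eq:pascal} implies
\begin{equation}\label{eq:rho}
\Big|\rho(p,q,r+1)-\frac{(p+1)\rho(p+1,q,r)+(q+1)\rho(p,q+1,r)}{p+q+2}\Big|\le\frac{\gamma\,\rho(p+1,q+1,r)}{p+q+3}.
\end{equation}

Apply \eqref{eq:B1} to each $p$-dimensional projection of $X$, average, and use $\bar N_i\le(n+1)^CN_i$. This gives
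$$\bar N_p(X^t)\le(n+1)^C\sum_{i\le p}\binom piN_i(X)\,t^{p-i},$$
and similarly for $Y$. So $\rho(p,q,0)\le(n+1)^Ce^{2t}$. By \eqref{eq:rho} and induction on $r$, every admissible triple satisfies
\begin{equation}\label{eq:upper}
\rho(p,q,r)\le(n+1)^Ce^{2t}\prod_{l=p+q}^{2n}\Big(1+\frac\gamma{l+3}\Big)\le e^{Ct}.
\end{equation}
The last step uses $\gamma\log(n+1)=Ct$. The bound \eqref{eq:upper} holds under any normalization. With $\nu_n=1$, it gives $F(0,0,n)\le e^{Ct}(n+1)!\,\Pi_n$, which is the upper bound in \eqref{eq:target}.

\subsection{The lower bound}

The following rough estimate lets us stop a little short of dimension $n$.

\begin{lemma}[Proof in Appendix \ref{app:incr}]\label{lem:incr}
For $0\le s<n$, we have $\phi_{s+1}\ge c\,n^{-4}\phi_s$.
\end{lemma}

It therefore suffices to find $s\ge n-Ct$ with $\phi_s\ge e^{-Ct}$. Let $D:=\lceil C_1t\rceil$, where $C_1$ is a large universal constant chosen below. If $D\ge n$, take $s=0$. Otherwise let $s_0:=n-D$ and normalize so that $\nu_{s_0}=1$.

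For $l+r\le n$, let $\bar\rho(l,r)$ be the average of $\rho(p,q,r)$ over the $l+1$ pairs with $p+q=l$. Since $\Pi_{s_0}=\Omega$, we have $\bar\rho(s_0,0)\ge1/(n+1)$. Summing \eqref{eq:rho} over $p+q=l-1$ gives, for $l\ge1$ and $l+r<n$,
\begin{equation}\label{eq:walk}
\bar\rho(l,r)\le\bar\rho(l-1,r+1)+\frac\gamma l\,\bar\rho(l+1,r).
\end{equation}
Start at $(l,r)=(s_0,0)$, and move as follows for as long as $l>8\gamma$ and $l+r<n$.
\begin{itemize}
\item If $\bar\rho(l+1,r)\ge4\bar\rho(l,r)$, move \emph{up} to $(l+1,r)$.
\item Otherwise move \emph{down} to $(l-1,r+1)$. By \eqref{eq:walk}, this multiplies $\bar\rho$ by at least $1-4\gamma/l\ge1/2$.
\end{itemize}
The walk stops, because $l+2r$ increases at each move. Suppose that it makes $d$ up moves, so that it ends with $l+r=s_0+d=:s_1$. The down moves that reach a new minimum of $l$ start from distinct values of $l$, and there are at most $d$ other down moves. At the final point, therefore,
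$$\bar\rho(l,r)\ge\frac{2^d}{n+1}\prod_{8\gamma<i\le n}\Big(1-\frac{4\gamma}i\Big)\ge2^de^{-Ct},$$
with $C$ independent of $C_1$. By \eqref{eq:upper}, $d<D$ if $C_1$ is large enough. Thus $s_1<n$, and the walk ended with $l\le8\gamma\le Ct$.

For $p+q=l$, iterating \eqref{eq:crude} gives $F_t(p,q,r)\le C^lF_t(0,0,s_1)$. Also $P(0,0,s_1)/P(p,q,r)=(l+1)\binom lp\le4^l$. We conclude that
\begin{equation}\label{eq:noisy}
F_t(0,0,s_1)\ge e^{-Ct}\,\Omega\,s_1! .
\end{equation}

It remains to remove the noise, which has variance $2t$ in each coordinate of $\Xi(0,0,s_1)$. Averaged over the bases, $\bar N_s(\Xi(0,0,s_1))$ equals $F(0,0,s)$. So \eqref{eq:B1} and \eqref{eq:noisy} give
$$e^{-Ct}\le\sum_{s\le s_1}\frac{F(0,0,s)}{\Omega\,s!}\cdot\frac{(2t)^{s_1-s}}{(s_1-s)!}.$$
By \eqref{eq:upper}, the first factor in each term is at most $e^{Ct}$. Hence the terms with $s_1-s>C_2t$ contribute at most $e^{Ct}e^{4t}2^{-C_2t}$. For a large universal $C_2$, this is less than half of the left side. The second factors sum to at most $e^{2t}$, so some $s\ge s_1-C_2t\ge n-Ct$ satisfies $F(0,0,s)\ge e^{-Ct}\Omega\,s!$. Since $\Omega\ge\Pi_s$, we get $\phi_s\ge e^{-Ct}$. This proves \eqref{eq:target}. \qed

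\section{Conclusion}\label{sec:end}

For a convex body, the same $n+1$ numbers describe its random projections, its parallel sets, and its sums with randomly rotated bodies. We have shown that the mean projection entropies play these three roles for a log-concave distribution, up to small errors. Several questions remain.

We do not know the optimal error in (C), which may be $O(\log n)$. Moreover, (C) concerns the mean of $N(X+OY)$, in line with \eqref{eq:kin}. By Jensen's inequality it bounds $\int h(X+OY)\,dO$ from above, but we have not proved a matching lower bound for that integral. Such a bound would give a version of Corollary \ref{cor:reg} for orthogonally invariant designs.

The factor in \eqref{eq:B2} depends only on the codimension $n-m$. If it can be made polynomial in $\min(m,n-m)$, the formula should extend to log-concave measures on Hilbert space.

Finally, for i.i.d.\ copies of a real log-concave variable $X$ and $0<\theta<1$, inequality \eqref{eq:B2} gives
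$$\lim_{n\to\infty}\frac{h_{\lfloor n\theta\rfloor}(X_1,\dots,X_n)}n=\inf_{t>0}\Big[h(X^t)-\frac{1-\theta}2\log(2\pi et)\Big]+\frac{\theta\log\theta+(1-\theta)\log(1-\theta)}2 .$$
This profile measures the typical set of a projection, whereas the profile of \cite{JA} measures the projection of a typical set. Our results do not address the conjectures made in \cite{JA} about the latter, and it would be interesting to compare the two profiles.

\appendix

\section{Proofs for Section \ref{sec:lines}}

\subsection{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}

(i) Let $M$ be the maximum of the conditional density of $R$ given $W_{g^\perp}$. This density is unimodal, so $\tau(g)=2\E M$. With $f=e^{-V}$, consider
$$\psi(s):=\int\min\{f(x),f(x+sg)\}\,dx,\qquad s\ge0 .$$
It is log-concave by Pr\'ekopa's theorem. If $\ell(y)$ is the length of the interval on which the conditional density exceeds $y$, then
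$$\psi(s)=\E\int_0^M(\ell(y)-s)_+\,dy,\qquad\int_0^M\ell(y)\,dy=1 .$$
Hence $\psi(0)=1$, $\psi'(0+)=-\E M$ by monotone convergence, and
$$\E(1-sM)_+\le\psi(s)\le e^{-s\E M}.$$
Taking $s=x/2$ gives $\mathbb P(1/M\ge x)\le2e^{-x\E M/2}$. A log-concave density on $\R$ satisfies $\sigma M\le1$ \cite[Lemma 5.5]{LV}. Therefore $\E\sigma^2\le C\tau(g)^{-2}$ and $\E\sigma^4\le C\tau(g)^{-4}$. Finally,
$$h(R\mid W_{g^\perp})\ge-\E\log M\ge-\log\E M,$$
so $a(g)\le C\tau(g)^2$. With \eqref{eq:baj}, these bounds prove (i).

(ii) We can write $\tau(u)=\Lambda(W)\int|\ip\vartheta u|\,d\mu(\vartheta)$ for a probability measure $\mu$ on the unit sphere. Since $\log_-^2$ is convex,
$$\E_u\log_-^2\frac{\sqrt n\,\tau(u)}{\Lambda(W)}\le\E_u\log_-^2\big(\sqrt n\,|u_1|\big)\le C .$$
Now use $b\ge c\tau^2$.

(iii) After an affine change of variables, $\E W=0$ and $\Sigma=I$, and it suffices to show that $\Lambda(W)\le Cn$. Let $W'$ be an independent copy of $W$, and let $x_0$ minimize $V$. By convexity,
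$$\ip{\nabla V(W)}{W'}\le\big[V(W')-V(x_0)\big]+\big[\ip{\nabla V(W)}W-V(W)+V(0)\big],$$
and both brackets are nonnegative. The first has mean at most $\E\ip{\nabla V(W)}{W-x_0}=n$. The second has mean $n-\E V+V(0)\le n$. Thus $\E\ip{\nabla V(W)}{W'}_+\le2n$. For a unit vector $\vartheta$, the centered variable $\ip\vartheta{W'}$ has density at most $1$, so $\E\ip\vartheta{W'}_+\ge c$. Hence $\Lambda(W)\le Cn$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}

Let $\eta:=\Gamma^{1/2}\nabla V$ and $A:=\Gamma^{1/2}H\Gamma^{1/2}$. Then $S=|\eta|^2$, $T=\tr A$ and $0\preceq A\preceq I$. By \eqref{eq:BL}, for smooth Lipschitz $\phi$,
$$\Var\phi(\eta)\le\E\ip{A\nabla\phi(\eta)}{\nabla\phi(\eta)}\le\E|\nabla\phi(\eta)|^2 .$$
Under a Poincar\'e inequality with constant $1$, every $1$-Lipschitz function has tails at most $Ce^{-cx}$ about its mean \cite{GM}. Hence $\|\sqrt S-\sqrt K\|_8\le C$, and so
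\begin{equation}\label{eq:S}
\|S-K\|_4\le C(1+\sqrt K).
\end{equation}
H\"older's inequality $K\le(\E\sqrt S)^{2/3}(\E S^2)^{1/3}$ now gives (i).

For (ii), let $|\lambda|\le1/2$. The map $\Theta(x):=x+\lambda\Gamma\nabla V(x)$ is a diffeomorphism of $\R^n$, because its second term is $\frac12$-Lipschitz. Since $H\preceq I$ and $\Gamma^2\preceq\Gamma$,
$$V\circ\Theta\le V+(\lambda+\lambda^2/2)S .$$
By concavity of the logarithm, the Jacobian of $\Theta$ satisfies $\det(I+\lambda A)\ge(1+\lambda)^T$. Changing variables in $\int e^{-V}=1$ gives $\E e^{U_\lambda}\le1$, where
$$U_\lambda:=T\log(1+\lambda)-(\lambda+\lambda^2/2)S\ \ge\ (T-S)\log(1+\lambda)-2\lambda^2S .$$
In particular, $\|(U_\lambda)_+\|_4\le C$. Using both signs of $\lambda$, and $|\log(1+\lambda)|\ge|\lambda|/2$, we obtain
$$\|T-S\|_4\le C\big(1/\lambda+\lambda\|S\|_4\big),\qquad0<\lambda\le1/2 .$$
Take $\lambda=1/(3\sqrt K)$ and apply \eqref{eq:S}. \qed

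\section{Proof of Lemma \ref{lem:incr}}\label{app:incr}

Write $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ for the eigenvalues of the covariance matrix of a vector. Let $(e_i)$ be the random basis used for $X$. The span of $e_1,\dots,e_i$ contains a unit vector $w$, depending only on that span, with $\Var\ip Xw\le\lambda_i(X)$. For a fixed basis,
$$h(x_i\mid x_1,\dots,x_{i-1})\le\tfrac12\log\big(2\pi e\lambda_i(X)\big)-\log|\ip w{e_i}| .$$
Given the span, $e_i$ is uniform on its unit sphere, so $-\E\log\ip w{e_i}^2\le\log i+C$. Hence $N_i(X)/(iN_{i-1}(X))\le C\lambda_i(X)$. The same holds for $Y$. Merging the two lists gives $\nu_{s+1}\le C\lambda_{s+1}(U)$, where $U:=(X,Y)\in\R^{2n}$.

Fix the bases and let $\Xi:=\Xi(0,0,s)$. For each of the $2n$ coordinates $z\in\{x_i,y_i\}$, let $\delta_z$ be the mean squared error of the best affine estimate of $z$ from $\Xi$. The best affine estimate of $U$ has a covariance matrix of rank at most $s$. So Weyl's inequality gives $\sum_z\delta_z\ge\lambda_{s+1}(U)$.

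Apply Lemma \ref{lem:fixed}(i) and (iii) to the smooth vector $(\Xi,z)\in\R^{s+1}$, with $g$ the last coordinate vector. Here $\ip{\Sigma^{-1}g}g=1/\delta_z$, so $N(\Xi,z)\ge cn^{-2}\delta_zN(\Xi)$. Summing over $z$,
$$\sum_zN(\Xi,z)\ge c\,n^{-2}\nu_{s+1}N(\Xi).$$
Now average over the bases. If $z$ has index greater than $s$, its term has mean $F(1,0,s)$ or $F(0,1,s)$. Otherwise it has mean $F(1,1,s-1)$, after a volume-preserving change of variables. By \eqref{eq:crude}, each of these is at most $CF(0,0,s+1)$. Thus $F(0,0,s+1)\ge cn^{-3}\nu_{s+1}F(0,0,s)$, which gives the lemma. \qed

\section{Proof of Corollary \ref{cor:reg}}\label{app:reg}

Let $d:=(m+n)^4$ and $W:=(\sqrt d\,X,0)+Z\in\R^d$, a log-concave vector. Extend $G$ to an $m\times d$ standard Gaussian matrix $\tilde G$, and put $B:=\tilde G\tilde G^{\mathsf T}/d$. The rows of $(dB)^{-1/2}\tilde G$ form an orthonormal basis of a uniformly random subspace. Hence
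$$\tfrac12\log N_m(W)=I(X;GX+B^{1/2}Z'\mid\tilde G).$$

We first remove $B$. Let $\beta:=\|\log B\|_{\rm op}$. For fixed $G$, the quantity $I(X;GX+\sqrt vZ')$ decreases in $v$, while its sum with $\frac m2\log v$ increases. Since $e^{-\beta}I\preceq B\preceq e^\beta I$, replacing $B$ by $I$ changes the mutual information by at most $m\E\beta/2$. The inequality $\log^2x\le x+x^{-1}-2$ and the formula for the mean of an inverse Wishart matrix give
$$\E\beta^2\le\E\tr(B+B^{-1}-2I)=\frac{m(m+1)}{d-m-1}.$$
Thus $m\E\beta\le C$, and $2I(X;GX+Z'\mid G)=\log N_m(W)+O(1)$.

Next, put $s:=d/(1+t)\in(0,d)$. Since $\log N(W^t)=2I_X(s)+d\log(1+t)$,
$$\log\frac{N(W^t)}{t^{d-m}}=2I_X(s)+m\log\frac ds-(d-m)\log\Big(1-\frac sd\Big).$$
The right side increases for $s\ge m$, so its infimum may be taken over $s=m\eta$ with $0<\eta\le1$. In this range the last term, with its sign, equals $m\eta+O(1)$. Also $\log\binom dm=m\log(d/m)+m+O(\log d)$. The corollary follows from \eqref{eq:B2} applied to $W$. \qed

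\section{Example showing that a polynomial factor is needed}\label{app:sharp}

Let $n=2m$, and let $X$ be Gaussian with covariance $\mathrm{diag}(I_m,t^2I_m)$. As $t\to0$, we have $N(X^t)\sim t^m$. For $i>m$ we have $N_i(X)\le\bar N_i(X)=O(t^{2(i-m)})$, and for $i<m$ we have $N_i(X)=O(1)$. So every term of the sum in \eqref{eq:B1}, except the middle one, is $o(t^m)$.

Let $\tilde G$ be an $m\times2m$ standard Gaussian matrix, and let $G$ consist of its first $m$ columns. As $t\to0$,
$$\log N_m(X)\to\E\log\frac{\det GG^{\mathsf T}}{\det\tilde G\tilde G^{\mathsf T}}=\sum_{i=1}^m\big(\E\log\chi_i^2-\E\log\chi_{m+i}^2\big)=-\log\binom{2m}m-\log m+O(1),$$
because $\E\log\chi_i^2=\log i-1/i+O(i^{-2})$. Hence, for small $t$, $N(X^t)$ is at least $cn$ times the sum in \eqref{eq:B1}.

\end{document}
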